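# Variance Reduction with a Full-Sample Anchor Needs Exponentially Many Samples on High-Dimensional Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG and its zeroth-order version ZO-SVRG correct each stochastic gradient with an anchor gradient computed on the whole training set. This makes them *tilt-invariant*: their output does not change if linear functions summing to zero are added to the training losses. We determine the worst-case statistical cost of this symmetry for smooth, possibly nonconvex losses with bounded gradient noise, in unrestricted dimension. From $n$ examples, the best population gradient norm that a tilt-invariant learner can guarantee is $\Theta(1/\sqrt{\log n})$. If the population risk is convex with a minimizer in the unit ball, the best excess risk is $\Theta(1/\log^2 n)$. SGD attains $O(n^{-1/4})$ and $O(n^{-1/2})$.

The lower bounds are information-theoretic. They hold for learners with unlimited computation that receive the entire training loss, together with every individual loss up to a linear term. This form of the result uses a very large dimension. For learners making $Q$ queries, dimension $\mathrm{poly}(n)\log(2Q)$ suffices. Coordinate-wise zeroth-order methods attain both rates, and computing the anchor on a held-out half of the sample restores those of SGD.

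## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values alone. Variance reduction (Johnson & Zhang, 2013) is a standard way to speed them up (Liu et al., 2018), but its effect on test performance is much less understood than its effect on training.

Building on Hardt et al. (2016) and Nikolakakis et al. (2022), Liu, Zhang, Gu and Chen (2024) gave a common stability analysis of ZO-SGD, ZO-GD and ZO-SVRG. For nonconvex losses, their bounds for the last two methods grow exponentially in the sum of the step sizes. The bounds are therefore informative only while that sum is $O(\log n)$. In their experiments, both methods also generalize worse than ZO-SGD. This leaves a basic question. Could a sharper analysis, better tuning or a better variance-reduced method learn as efficiently as SGD?

When every loss is smooth and convex, SVRG does attain the optimal excess risk (Lei et al., 2026). The closest lower bounds concern nonsmooth losses. Amir et al. (2021) showed that full-batch methods need polynomially more iterations than SGD, although enough iterations close the gap. Kale et al. (2021) considered nonconvex losses with a convex population risk. They showed that regularized empirical risk minimization can fail and that gradient descent can have error $\tilde\Omega(n^{-5/12})$. These results either fix the form of the algorithm or limit its queries, and they do not cover methods that access individual examples, as SVRG does.

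We answer the question negatively for smooth nonconvex losses in high dimension. Our contributions are the following.

- We prove lower bounds for every tilt-invariant learner, with no limit on queries or computation (Theorem 1). Without dependence on the dimension, such a learner needs $\exp(\Omega(\epsilon^{-2}))$ examples to find an $\epsilon$-stationary point. It needs $\exp(\Omega(\epsilon^{-1/2}))$ examples to minimize a convex population risk to accuracy $\epsilon$.
- For learners with a query budget $Q$, we obtain the same bounds in dimension $n^{O(1)}\log(2Q)$ (Theorem 2).
- We show that the bounds are tight (Theorem 3) and that one split of the sample removes the barrier (Theorem 4).

**Table 1:** Worst-case expected population error in unrestricted dimension. The classes are defined in Section 2.2. In the last column, $\kappa_0\le\kappa\le\log^2n$ for an absolute constant $\kappa_0$.

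| Learner | NC | C | SC |
|---|---|---|---|
| One-pass SGD (Ghadimi & Lan, 2013; Nemirovski et al., 2009) | $O(n^{-1/4})$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ or better |
| Best tilt-invariant learner (Theorems 1 and 3) | $\Theta((\log n)^{-1/2})$ | $\Theta((\log n)^{-2})$ | $\kappa^{-1}n^{-\Theta(1/\sqrt\kappa)}$ |
| ZO-SVRG with held-out anchor (Theorem 4) | $O(n^{-1/4})$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

Our construction uses several known ideas. Directions that a whole sample fails to constrain go back to Shalev-Shwartz et al. (2009) and Feldman (2016). The chain functions adapt those of Nesterov (2004) and Carmon et al. (2020), and Theorem 2 uses random rotations as in Woodworth & Srebro (2016). The finite graph behind Theorem 1 combines the permutation groups of Biggs (1989), whose coset structure was developed by Otto (2012), with the $\mathbb Z_2$-homology covers of Arzhantseva et al. (2012). The new step is to make two populations with distant solutions produce *exactly* the same data up to a tilt, while all losses stay uniformly smooth.

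## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean or operator norms. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letters $c,C$ denote positive absolute constants, and $n$ is always larger than an absolute constant. We write $t_+=\max\{t,0\}$.

### 2.2 Problem Setup

The examples $z_1,\dots,z_n$ are i.i.d. We write
$$f_i=f(\cdot,z_i),\qquad R=\mathbb E_zf(\cdot,z),\qquad R_D=\frac1n\sum_if_i.$$
Each loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is $1$-smooth, and $\|\nabla f(w,z)-\nabla R(w)\|\le1$ for all $w,z$. We consider three classes.

- **NC:** $R(0)-\inf R\le1$. The error of $w$ is $\|\nabla R(w)\|$.
- **C:** $R$ is convex and has a minimizer in the unit ball. The error is $R(w)-\min R$.
- **SC:** as in C, and $R$ is $1/\kappa$-strongly convex.

Individual losses may be nonconvex in all three classes. The convex results of Liu et al. (2024) assume instead that every loss is convex.

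### 2.3 ZO Gradient Estimation and Tilt Invariance

The coordinate-wise estimator is $\hat\nabla F(w)=\sum_j\mu^{-1}(F(w+\mu e_j)-F(w))e_j$. With snapshot $\tilde w$, ZO-SVRG moves along
$$\hat\nabla f_i(w)-\hat\nabla f_i(\tilde w)+\hat\nabla R_D(\tilde w).\tag{1}$$
We call the last term the anchor.

**Definition 1.** A *learner* is any randomized map from $(f_1,\dots,f_n)$ to $\mathbb R^d$. It is *tilt-invariant* if its output law is unchanged when each $f_i$ is replaced by $f_i+\langle a_i,\cdot\rangle$, where $\sum_ia_i=0$.

Equivalently, the learner is given the functions $R_D$ and $f_i-\langle\nabla f_i(0),\cdot\rangle$ for $i\le n$. A *$Q$-query* tilt-invariant learner sees these $n+1$ functions only through their exact values and gradients at $Q\ge1$ adaptively chosen points.

The following learners are tilt-invariant, with any tuning based on the information above:

- every rule that depends only on $R_D$, including ZO-GD with any estimator applied to $R_D$;
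- ZO-SVRG (1) with coordinate-wise estimates, or with two-point estimates that use the same directions at $w$ and $\tilde w$;
- SVRG, SARAH, SPIDER and Katyusha with full-sample anchors, and SAGA with its table initialized by a full pass.

In each case a tilt cancels in per-example differences and in full averages.

## 3 A Generic Lower Bound Framework

Set $K=\lceil\log_2n\rceil$, $J=2K$, $\sigma=\sqrt J$ and $M=n^{11}$. Examples will be uniform on $[M]$. When the $n$ examples are distinct, we identify $D$ with an $n$-subset of $[M]$.

The parameter is $x=(x_0,\dots,x_J)\in H_0\oplus\dots\oplus H_J$, a sum of Euclidean spaces. A *frame* $v$ consists of unit vectors $v_k\in H_k$, and we write $y_k=\langle v_k,x_k\rangle$. For two frames put $\delta_k=\|v_k-v_k'\|$. They are *separated* if $\delta_k\ge1$ for all $k\ge K$. A finite family of frames is *graded* if any two distinct members satisfy $\langle v_k,v'_k\rangle\ge0$ for all $k$, and
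$$1/n\le\delta_1\le5\delta_0,\qquad \delta_k\le\delta_{k+1}\le3\delta_k\quad(1\le k<J).\tag{2}$$

The first lemma is the combinatorial core of the paper.

**Lemma 1 (Twin frames).** There are a finite set $\mathcal V$, a graded family of pairwise separated frames $(v_V)_{V\in\mathcal V}$, vectors $g_{V,z}\in H_0$, and orthogonal projections $P_{V,z,k}$ of $H_k$ for $k\ge1$, with the following properties.

- (a) $\|g_{V,z}\|\le2$ and $\|\mathbb E_zg_{V,z}-v_{V,0}\|\le2/n$.
- (b) $P_{V,z,k}v_{V,k}=v_{V,k}$, and $\mathbb E_z\|P_{V,z,k}x\|^2\le\frac nM\|x\|^2$ for $x\perp v_{V,k}$.
- (c) For every $n$-subset $D$ there is a fixed-point-free involution $V\mapsto V^D$ such that
$$P_{V^D,z,k}=P_{V,z,k}\quad(z\in D),\qquad\sum_{z\in D}g_{V^D,z}=\sum_{z\in D}g_{V,z}.$$

By (b), the projections single out the true frame on average over the population. By (c), they cannot distinguish it from its twin on the training set.

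To turn frames into losses, fix a *design* $(\varphi,W)$. Here $\varphi:\mathbb R^2\to\mathbb R$ is $O(1)$-smooth and supported in $\{1/n\le\|a\|\le O(1)\}$. The function $W(x)$ is $O(1)$-smooth and depends only on $\|x_1\|,\dots,\|x_J\|$.

Also fix a smooth $\varphi_*$ that equals $2a_2$ within distance $1/4$ of $(1,0)$ and vanishes beyond distance $1/2$. Put $\varphi_0(a)=-\sigma\varphi_*(a/\sigma)$ and $\varphi_k=\varphi$ for $k\ge1$.

**Lemma 2 (One function for all frames).** For every graded family there are functions $F_k$ on $H_k\oplus H_{k+1}$, $0\le k<J$, such that for each frame in the family,
$$F_k(x_k,x_{k+1})=\varphi_k(y_k,y_{k+1})$$
within distance $r=1/(40n^2)$ of the plane $\mathbb Rv_k\oplus\mathbb Rv_{k+1}$. Each $F_k$ is $O(1)$-Lipschitz and $O(1)$-smooth. Moreover, $F_0$ is $O(1/\sigma)$-smooth and bounded by $O(\sigma)$.

**Definition 2.** A *chain instance* with frame $v$ has losses
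$$f(x,z)=\tfrac12\|x_0\|^2+\tfrac12\|x_1\|^2-\sigma\langle g_z,x_0\rangle+h_0(x_0,x_1)+\sum_{k=1}^{J-1}h_k(x_k,x_{k+1};z)+W(x),\tag{3}$$
where, with constants independent of $W$:

- (C1) $\|g_z\|\le2$ and $\|\mathbb E_zg_z-v_0\|\le2/n$.
- (C2) $h_0$ is $O(1)$-Lipschitz and $O(1/\sigma)$-smooth, and $\nabla h_0(\sigma v_0,2v_1)=(0,-2v_1)$.
- (C3) Each $h_k(\cdot;z)$, $k\ge1$, is $O(1)$-Lipschitz and $O(1)$-smooth. On the ball of radius $n$, the function $\mathbb E_zh_k-\varphi(y_k,y_{k+1})$ is $n^{-3}$-smooth, and its gradient vanishes at $0$.

**Lemma 3 (Exact twins).** For every design there are chain instances $f_V$ with frames $v_V$, $V\in\mathcal V$, with the following property. For every $V$ and every $n$-subset $D$, the differences $f_V(\cdot,z)-f_{V^D}(\cdot,z)$, $z\in D$, are linear functions that sum to zero.

It remains to choose designs for which twins have different solutions. For suitable absolute constants, define
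$$\epsilon_{\rm NC}=\frac c{\sqrt{\log n}},\qquad\epsilon_{\rm C}=\frac c{\log^2n},\qquad\epsilon_{\rm SC}=\frac c\kappa\,n^{-C/\sqrt\kappa}\quad(\kappa_0\le\kappa\le\log^2n).\tag{4}$$

**Lemma 4 (No common solution).** For each class there are a design and a fixed rescaling of $x$ and $f$ that place every chain instance in that class. Given two such instances with separated frames, every point has error at least the corresponding value in (4) on one of them.

## 4 Applications

### 4.1 Lower Bounds for Tilt-Invariant Learners

**Theorem 1 (Unlimited access).** For every large $n$ there is a finite dimension $d(n)$ with the following property. Each of NC, C and SC (with $\kappa_0\le\kappa\le\log^2n$) contains a finite family of instances on $\mathbb R^{d(n)}$ such that every tilt-invariant learner, on some member of the family, has error at least (4) with probability at least $1/3$.

The learner may know the family. The dimension does not depend on the learner, but it is triply exponential in a polynomial of $n$. A query budget reduces it sharply.

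**Theorem 2 (Polynomial dimension).** For every large $n$ and every $Q$ there is a dimension $d\le n^{19}\log(2Q)$ with the following property. For each of the same three classes and every $Q$-query tilt-invariant learner, some instance on $\mathbb R^d$ forces error at least (4) with probability at least $1/3$. The queries may have any norm.

**Remark 1.** High dimension is necessary. On smooth Lipschitz losses, noisy full-batch gradient descent attains population gradient norm $\tilde O(d^{1/4}/\sqrt n)$ at a fixed privacy level (Zhou et al., 2020). We have not optimized the exponent $19$.

### 4.2 Matching Upper Bounds

**Theorem 3.** Let $\mu\le1/\sqrt{nd}$. In every dimension, at most $\frac14\log_5n$ steps of coordinate-wise ZO-GD give expected error $O(1/\sqrt{\log n})$ on NC. With suitable momentum, the same number of steps gives $O(1/\log^2n)$ on C, and $O(\kappa^{-1}n^{-c/\sqrt\kappa})$ on SC for $1\le\kappa\le\log^2n$.

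**Remark 2.** ZO-GD is ZO-SVRG with one step per stage. Thus the logarithmic training horizon covered by Liu et al. (2024) already gives the best dimension-free NC guarantee of any tilt-invariant method.

### 4.3 ZO-SVRG with a Held-Out Anchor

Let $D_1$ consist of the first $\lfloor n/2\rfloor$ examples. Starting from $w_0=0$, make one pass over the remaining examples $i_t$:
$$w_{t+1}=w_t-n^{-1/2}\big(\hat\nabla f_{i_t}(w_t)-\hat\nabla f_{i_t}(0)+\hat\nabla R_{D_1}(0)\big).\tag{5}$$
Using separate data for the anchor is the idea of streaming SVRG (Frostig et al., 2015). The following standard calculation shows that one additional vector is enough to escape Theorem 1.

**Theorem 4.** Let $\mu\le1/\sqrt{nd}$. On NC, a uniformly chosen iterate of (5) has expected error $O(n^{-1/4})$. On C, if each step is projected onto the unit ball, the average iterate has expected error $O(n^{-1/2})$.

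## 5 Conclusion

A full-sample anchor removes the effect of per-example linear terms, which is how it reduces variance. On worst-case smooth nonconvex problems in high dimension, those terms carry the information needed to learn at a polynomial rate. No amount of computation compensates for discarding them.

We do not know whether Theorem 1 holds in polynomial dimension, or for losses with Lipschitz Hessians.

## A Preparation for Proofs

We use the dimension-free Whitney extension theorem (Wells, 1973; Azagra et al., 2018, Section 1 and Theorem 3.4).

**Extension theorem.** Let $X$ be a subset of a Euclidean space, with prescribed values $F(x)$ and vectors $G(x)$. Suppose that for all $x,x'\in X$,
$$\|G(x)-G(x')\|\le\beta\|x-x'\|,\qquad|F(x)-F(x')-\langle G(x'),x-x'\rangle|\le\beta\|x-x'\|^2.\tag{6}$$
Then $F$ extends to a $C\beta$-smooth function on the whole space, with gradient $G$ on $X$.

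For a frame and an index $k$, let $U(a)=(a_1v_k,a_2v_{k+1})$. This is an isometry onto the plane in Lemma 2. Define $U'$ likewise for a second frame.

**Lemma 5.** Let $\psi$ be $\beta$-smooth with $\nabla\psi(0)=0$, and put $\Delta(x)=\psi(U^\top x)-\psi(U'^\top x)$. If $\|U-U'\|\le\delta$ and $\operatorname{dist}(x,\operatorname{range}U)\le\delta\|x\|$, then
$$|\Delta(x)|\le2\beta\delta^2\|x\|^2,\qquad\|\nabla\Delta(x)\|\le2\beta\delta\|x\|.$$

*Proof.* Write $x=Ua+e$ with $e\perp\operatorname{range}U$. The matrix $U'^\top U$ is diagonal, with entries in $[1-\delta^2/2,1]$. Hence
$$\|U'^\top x-a\|\le\tfrac12\delta^2\|a\|+\delta\|e\|\le2\delta^2\|x\|.$$
Since $\|\nabla\psi\|\le\beta\|x\|$ on the disc of radius $\|x\|$, the first bound follows. The second follows from
$$\nabla\Delta(x)=(U-U')\nabla\psi(a)+U'\big(\nabla\psi(a)-\nabla\psi(U'^\top x)\big)$$
and $\|a-U'^\top x\|\le\delta\|x\|$. ∎

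## B Proofs for the Framework

### B.1 Proof of Lemma 1

**A finite graph.** Consider words of length at most $n^2$ whose letters are $n$-subsets of $[M]$, with no two consecutive letters equal. For each letter $D$, define an involution $s_D$ on these words. It deletes a final $D$ if there is one. Otherwise it appends $D$ if the length allows, and fixes the word if not.

Let $\Gamma$ be the finite group generated by the $s_D$, acting on the right. Let $\Gamma_z$ be the subgroup generated by those with $z\in D$. For any word $D_1\cdots D_j$ as above,
$$s_{D_1}\cdots s_{D_j}\in\Gamma_z\quad\Longrightarrow\quad z\in D_1\cap\dots\cap D_j.\tag{7}$$
Indeed, this product sends the empty word to $D_1\cdots D_j$, whereas $\Gamma_z$ sends it only to words whose letters all contain $z$.

Let $E$ be the edge set of the Cayley graph, in which the edge $\{u,us_D\}$ has label $D$. Call a pair $(z,u\Gamma_z)$ a *strand*. The edge $\{u,us_D\}$ *lies on* the $n$ strands $(z,u\Gamma_z)$ with $z\in D$. These are the same for both of its endpoints.

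Take a non-backtracking walk $u_0,\dots,u_j$ with labels $D_1,\dots,D_j$ and $j\le n^2$. We claim that each edge lies on a strand containing no earlier edge of the walk. For $i\ge2$, choose $z\in D_i\setminus D_{i-1}$. If edge number $h<i$ lay on $(z,u_{i-1}\Gamma_z)$, then $s_{D_h}\cdots s_{D_{i-1}}\in\Gamma_z$, contradicting (7).

**The index set.** Let $\mathcal V$ consist of the pairs $V=(u,A)$, where $A\subseteq E$ is the set of edges traversed an odd number of times by some walk from the identity to $u$. The set $A$ determines $u$. Define
$$V^D=(us_D,\ A\triangle\{e\}),\qquad e=\{u,us_D\}.$$
This is a fixed-point-free involution.

For $V\ne V'$, the nonempty edge set $B=A\triangle A'$ has at most two vertices of odd degree. It therefore contains a cycle or is a single path. In either case it carries a non-backtracking walk of length $\min\{|B|,n^2\}$.

**Block $0$.** Mark each strand independently with probability $p=n^{-2}$. Write $T$ for the set of marked strands and $\pi$ for its law. Let $E_T$ be the set of edges lying on exactly one marked strand. Give $H_0$ an orthonormal basis $(e_{T,A})$ indexed by markings and edge sets, and put
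$$v_{V,0}=\sum_T\sqrt{\pi(T)}\,e_{T,A\cap E_T},\qquad g_{V,z}=\sum_T\sqrt{\pi(T)}\,\big(1-n\mathbf 1[(z,u\Gamma_z)\in T]\big)\,e_{T,A\cap E_T}.$$
Then $\|g_{V,z}-v_{V,0}\|^2=n^2p=1$ and
$$\|\mathbb E_zg_{V,z}-v_{V,0}\|^2\le n^2(p^2+p/M)\le2/n^2.$$
This proves (a).

Suppose that $t$ marked strands contain the edge $e=\{u,us_D\}$. The $T$-component of $\frac1n\sum_{z\in D}g_{V,z}$ is
$$\sqrt{\pi(T)}\,(1-t)\,e_{T,A\cap E_T}.$$
If $t=1$, it vanishes for both $V$ and $V^D$. Otherwise $e\notin E_T$, so it is the same for both. This proves the second identity in (c).

Next, $\langle v_{V,0},v_{V',0}\rangle=\Pr(B\cap E_T=\emptyset)\ge0$. Take the longest initial segment of the walk in $B$ whose edges lie on at most $n^2$ strands in total. Let $m$ be the number of these strands. Each edge adds between $1$ and $n$ new strands, so $m\ge\min\{|B|,n^2/2\}$.

With probability $mp(1-p)^{m-1}\ge mp/3$, exactly one of these strands is marked. In that event $B\cap E_T\ne\emptyset$. Hence
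$$\delta_0^2\ge\tfrac13\min\{1,|B|/n^2\}.\tag{8}$$

**Blocks $k\ge1$.** Choose unit vectors $b_k(0),b_k(1)\in\mathbb R^2$ with inner product $\exp(-4^k/n^2)$. Let
$$H_k=\bigotimes_{e\in E}\mathbb R^2,\qquad v_{V,k}=\bigotimes_{e\in E}b_k(\mathbf 1[e\in A]).$$
Then inner products are positive and $\delta_k^2=2(1-\exp(-4^k|B|/n^2))$. This gives
$$n^{-2}\le\delta_1^2\le8\min\{1,|B|/n^2\},\qquad\delta_k\le\delta_{k+1}\le2\delta_k,\qquad\delta_k\ge1\quad(k\ge K).$$
Together with (8), these bounds show that the frames are graded and pairwise separated.

Define $P_{V,z,k}$ as a tensor product. Its factor at $e$ is the identity if the label of $e$ contains $z$. Otherwise the factor is the projection onto $b_k(\mathbf 1[e\in A])$. Changing $A$ on an edge labelled $D\ni z$ leaves this operator unchanged, which completes (c).

Finally, extend each $b_k(\mathbf 1[e\in A])$ to an orthonormal basis of $\mathbb R^2$. Index the product basis by the set $S\subseteq E$ of factors that use the second basis vector. The empty set corresponds to $v_{V,k}$. The operator $P_{V,z,k}$ is diagonal in this basis, and it keeps the vector $S$ exactly when all labels in $S$ contain $z$. For nonempty $S$, this holds for at most $n$ values of $z$. This proves (b). ∎

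### B.2 Proof of Lemma 2

Fix $k$ and two distinct frames, and put $\delta=\|U-U'\|=\max\{\delta_k,\delta_{k+1}\}\ge1/n$. Since the inner products are nonnegative, every $a$ in the support of $\varphi_k$ satisfies
$$\operatorname{dist}(Ua,\operatorname{range}U')^2\ge\tfrac12(a_1^2\delta_k^2+a_2^2\delta_{k+1}^2)\ge\delta^2\|a\|^2/100.\tag{9}$$
For $k\ge1$, the second inequality follows from (2). For $k=0$, use $a_1^2\ge\|a\|^2/2$ on the support and $\delta\le5\delta_0$.

Let $\varphi_k$ be $\beta$-smooth and supported in the disc of radius $\rho\ge1$. On the $r$-neighborhood of each plane, prescribe the value and gradient of $\varphi_k\circ U^\top$. On $\{\|x\|\ge3\rho\}$, prescribe zero. We verify (6) with constant $O(\beta)$.

Within one neighborhood, (6) is immediate. Now let $x,x'$ lie in the neighborhoods of two different planes. Unless both prescriptions are zero, we may assume that $a=U^\top x$ is in the support. Then $r\le\delta\|a\|/40$ and $\|x\|\le2\|a\|$. By (9),
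$$\|x-x'\|\ge\delta\|a\|/10-2r\ge\delta\|x\|/40.$$
By Lemma 5, the data at $x$ differ from those of $\varphi_k\circ U'^\top$ by $O(\beta\|x-x'\|^2)$ in value and $O(\beta\|x-x'\|)$ in gradient. That function is $\beta$-smooth, so (6) holds in both orders. In particular, the prescriptions agree on overlaps.

Finally, nonzero data have value $O(\beta\rho^2)$ and gradient $O(\beta\rho)$, and they lie at distance at least $\rho$ from $\{\|x\|\ge3\rho\}$. This covers the remaining pairs.

The extension $F_k$ is $O(\beta)$-smooth and vanishes outside the ball of radius $3\rho$. It is therefore $O(\beta\rho)$-Lipschitz and bounded by $O(\beta\rho^2)$. For $k\ge1$ we have $\beta,\rho=O(1)$. For $k=0$ we have $\beta=O(1/\sigma)$ and $\rho=O(\sigma)$. ∎

### B.3 Proof of Lemma 3

Apply Lemma 2 to the frames of Lemma 1. In (3), take
$$g_z=g_{V,z},\qquad h_0=F_0,\qquad h_k(x_k,x_{k+1};z)=F_k(P_{V,z,k}x_k,\ P_{V,z,k+1}x_{k+1}).$$
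The functions $F_k$ do not depend on $V$, so Lemma 1(c) gives the claim about differences. Conditions (C1), (C2) and the first part of (C3) follow from Lemmas 1 and 2.

For the rest of (C3), write $P_z=P_{V,z,k}\oplus P_{V,z,k+1}$ and fix $x\in H_k\oplus H_{k+1}$ with $\|x\|\le n$. Call $z$ *bad* if $\operatorname{dist}(P_zx,\operatorname{range}U)>r/2$. By Lemma 1(b) and Markov's inequality, the fraction of bad $z$ is at most $4n^3/(Mr^2)=O(n^{-4})$.

For every other $z$ and every $x'$ within distance $r/2$ of $x$,
$$F_k(P_zx')=\varphi(U^\top P_zx')=\varphi(U^\top x').$$
Thus $\mathbb E_zh_k-\varphi\circ U^\top$ is $O(n^{-4})$-smooth near each point of the ball, and hence on the whole ball. It vanishes near $0$, where no $z$ is bad. ∎

### B.4 Proof of Lemma 4

Each block occurs in at most two of the $h_k$. The losses (3) are therefore $O(1)$-smooth, with gradient noise $O(\sigma)$.

Write $u=(x_0,x_1)$ and $u^\circ=(\sigma v_0,2v_1)$, and let
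$$G(u)=\tfrac12\|u\|^2+h_0(u)-\sigma\langle\mathbb E_zg_z,x_0\rangle.$$
By (C1) and (C2), $G$ is $\frac12$-strongly convex and
$$\|\nabla G(u)-(u-u^\circ)\|\le C\|u-u^\circ\|/\sigma+2\sigma/n.\tag{10}$$

**Class NC.** Fix smooth, nonnegative, nondecreasing functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'\ge2$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

Let $C_1\ge1$ bound $\Psi(a_1)\Phi(a_2)$ and the norm of its gradient. Choose a smooth, compactly supported $\chi:\mathbb R^2\to[0,1]$ with $\|\nabla\chi\|\le1$ and $\chi=1$ on $[-10C_1,10C_1]^2$. Take
$$\varphi(a)=-\chi(a)\Psi(a_1)\Phi(a_2),\qquad W(x)=\tfrac12\sum_{k\ge2}\|x_k\|^2.$$
Then $R(x)-\frac12\|x\|^2$ is $O(\sigma)$-Lipschitz, so $R(0)-\inf R=O(\sigma^2)$.

Suppose that $\|\nabla R(x)\|\le1/10$. Then $\|x\|=O(\sigma)\le n$, so (C3) applies. Put
$$b_k=-\frac{\partial}{\partial y_k}\sum_{j=1}^{J-1}\varphi(y_j,y_{j+1}),\qquad\text{so that }|b_k|\le4C_1.$$
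Since $\|\nabla G(u)\|=O(1)$, inequality (10) gives $\|u-u^\circ\|=O(1)$, and its right side is $o(1)$. Reading off the blocks of $\nabla R(x)$ now gives
$$\|x_1-(2+b_1)v_1\|\le1/5,\qquad\|x_k-b_kv_k\|\le1/5\quad(k\ge2).$$
In particular, $|y_k|<10C_1$ for $k\ge1$, so the cutoff is inactive. Hence $b_1\ge0$, and $b_k\ge\Psi(y_{k-1})\Phi'(y_k)\ge0$ for $k\ge2$.

It follows that $y_1\ge1$ and $y_k\ge-1/5$. If $y_{k-1}\ge1$ and $y_k<1$, then $b_k\ge2$, which forces $y_k\ge9/5$, a contradiction. By induction, $y_J\ge1$.

Therefore $x_J$ makes an angle of at most $\arctan(1/5)$ with $v_J$. This cannot hold for two separated frames, whose last vectors are at least $\pi/3$ apart. Rescaling to $f(\sigma w,z)/(C\sigma^2)$ gives instances in NC and the threshold $1/(10C\sigma)$.

**Classes SC and C.** Let $(\log n)^{-2}\le\gamma\le1/144$, and define $q\in(0,1)$ by $(1-q)^2=\gamma q$. Let $\chi$ be a fixed smooth, compactly supported function equal to $1$ on the disc of radius $5$. Take
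$$\varphi(a)=\tfrac12\chi(a)(a_1-a_2-2/n)_+^2,$$
$$W(x)=\frac\gamma2\sum_{k\ge2}\|x_k\|^2+\frac{1-q}2\big(\|x_J\|^2-\|x_1\|^2\big)+C_2\sum_{k=1}^{J-1}\big(\|(x_k,x_{k+1})\|-3\big)_+^2.$$

Consider $\mathbb E_zh_k$ plus the $k$-th term of the last sum. Where $\|(x_k,x_{k+1})\|<5$, its Hessian is at least $-n^{-3}I$ almost everywhere, by (C3). Where that norm exceeds $4$, the penalty has Hessian at least $\frac12C_2I$. For a large absolute $C_2$, this dominates the curvature of $\mathbb E_zh_k$. Since $G$ is $\frac12$-strongly convex and $1-q\le1/12$, the risk $R$ is $\gamma/2$-strongly convex.

Let $x_0^\circ=\sigma v_0$ and $x_k^\circ=y_k^\circ v_k$, where $y_k^\circ=2q^{k-1}$. The penalties vanish at $x^\circ$, and
$$y_k^\circ-y_{k+1}^\circ=(1-q)y_k^\circ,\qquad-(1-q)y_{k-1}^\circ+(1-q)y_k^\circ+\gamma y_k^\circ=0.$$
The middle term of $W$ cancels the force on block $1$ and supplies the missing force on block $J$. With (10) and (C3), we obtain $\|\nabla R(x^\circ)\|=O(\sigma/n)$. The minimizer is thus within $O(\sigma/(\gamma n))$ of $x^\circ$, and its norm is at most $3\sigma$.

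For separated frames, the two points $x^\circ$ are at distance at least $\sigma q^J$. Since $1-q\le\sqrt\gamma$ and $J\le3\log n$, we have $q^J\ge n^{-6\sqrt\gamma}\ge n^{-1/2}$. The two minimizers are therefore at distance at least $\sigma q^J/2$. By strong convexity, every point has excess risk at least $\gamma\sigma^2q^{2J}/64$ on one of the two instances.

Rescale to $f(3\sigma w,z)/(C_3\sigma^2)$ for a large absolute $C_3$, and set $\gamma=C_3/\kappa$ and $\kappa_0=144C_3$. The instances lie in SC, and the threshold is at least $n^{-12\sqrt{C_3/\kappa}}/(64\kappa)$. Taking $\kappa=\log^2n$ gives the claim for C. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 1

Use the instances of Lemma 3 with the design and rescaling of Lemma 4. Draw $V$ uniformly from $\mathcal V$. The examples are distinct with probability at least $1-n^2/M$. Condition on such a tuple, and let $D$ be its underlying set.

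By Lemma 3, the learner has the same output law for $V$ and $V^D$. By Lemma 4, its two failure probabilities sum to at least $1$. Since $V\mapsto V^D$ preserves the uniform distribution, the average failure probability is at least $\frac12(1-n^2/M)\ge1/3$. Some fixed $V$ therefore has failure probability at least $1/3$.

For the dimension, the number of words in Appendix B.1 is $\exp(\mathrm{poly}(n))$. The size of $\Gamma$ is at most the factorial of that number, and $\log d=O(M|\Gamma|+|E|)$. ∎

### C.2 Proof of Theorem 2

We replace the graph by one central frame and one frame for each training set. A random rotation then hides the central frame.

**Frames.** Start with $H_k=\mathbb R^{M+1}$, with orthonormal basis $v_k,e_1,\dots,e_M$. In $H_0$, put $g_z=v_0+e_z$, and let $v_{D,0}$ be the unit vector along $\sum_{z\in D}g_z$.

Choose unit vectors $c_D\in\operatorname{span}(e_1,\dots,e_M)$ with pairwise inner products in $[0,1/2]$. For example, take a field of size $s\in[n^2,2n^2]$ and use the normalized indicators of graphs of polynomials of degree below $s/2$. For $k\ge1$, put
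$$\alpha_k=\min\{1,2^k/n\},\qquad v_{D,k}=\sqrt{1-\alpha_k^2}\,v_k+\alpha_kc_D.$$
Any two of the frames $v,(v_D)_D$ have $\delta_0\ge1/n$ and $\alpha_k\le\delta_k\le\sqrt2\alpha_k$, with $\delta_k$ nondecreasing for $k\ge1$. So the family is graded. Take $h_0=F_0$ from Lemma 2.

**Losses.** Fix $k\ge1$, and let $U,U_D$ be the isometries associated with $v,v_D$. For nonzero $x\in H_k\oplus H_{k+1}$, put
$$t_D(x)=\frac{\operatorname{dist}(x,\operatorname{range}U_D)^2}{\alpha_k^2\|x\|^2}.$$
The cones $\{t_D\le1/16\}$ are disjoint, because $\operatorname{dist}(U_Da,\operatorname{range}U_{D'})\ge\alpha_k\|a\|/\sqrt2$ for $D\ne D'$. Let $\zeta$ be smooth, equal to $1$ on $[0,1/64]$ and to $0$ beyond $1/32$. Define
$$B_D(x)=\zeta(t_D(x))\big(\varphi(U_D^\top x)-\varphi(U^\top x)\big),\qquad h_k(x;z)=\varphi(U^\top x)+\sum_{D\ni z}B_D(x).$$
Each $B_D$ vanishes near $0$.

Write $\ell=\alpha_k\|x\|$. On the cone, the cutoff has first and second derivatives $O(1/\ell)$ and $O(1/\ell^2)$. By Lemma 5 with $\delta=3\alpha_k$, the other factor has value $O(\min\{1,\ell^2\})$ and gradient $O(\min\{1,\ell\})$. Thus $B_D$ is $O(1)$-bounded, $O(1)$-Lipschitz and $O(1)$-smooth. The same holds for $h_k$, since the supports are disjoint. Also
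$$\mathbb E_zh_k-\varphi\circ U^\top=\frac nM\sum_DB_D,$$
which gives (C3).

For $z\in D$, we have
$$h_k(x;z)=\varphi_k(U_D^\top x)\quad\text{whenever }\operatorname{dist}(x,\operatorname{range}U_D)\le r.\tag{11}$$
Indeed, either $\|x\|\le1/n$ and both sides vanish, or $t_D(x)\le1/64$. By Lemma 2, the same identity holds for $k=0$.

Now embed each $H_k$ in $\mathbb R^m$, where $m=\lceil n^{18}\log(2Q)\rceil$, and compose each $h_k$ with the projection onto the original spaces. Multiply it by $\omega(\|(x_k,x_{k+1})\|/n)$, where $\omega$ is smooth, equals $1$ on $[0,1]$ and vanishes beyond $2$. Conditions (C1)–(C3) are preserved. The total dimension is $(J+1)m\le n^{19}\log(2Q)$.

**Hiding the frame.** Apply independent Haar rotations $O_k$ to the blocks. Condition on distinct examples, on the learner's random seed, and on the vectors $O_kv_{D,k}$.

Simulate the learner with each $h_k$ replaced by $\varphi_k\circ U_D^\top$ times the same radial cutoff. The simulated recentred losses depend only on the block norms and on inner products with the $O_kv_{D,k}$. The same holds for the simulated training loss, since $\sum_{z\in D}g_z$ is a fixed multiple of $v_{D,0}$. The simulated queries and output are therefore fixed by the conditioning.

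Consider a block of a simulated query with norm at most $2n$. In the unrotated coordinates, its part orthogonal to $v_{D,k}$ is uniform on a sphere in dimension $m-1$. By the spherical cap bound, any given coordinate exceeds $r/(4\sqrt M)$ in absolute value with probability at most
$$2\exp\!\big(-cmr^2/(Mn^2)\big)\le2\exp\!\big(-c'n\log(2Q)\big).$$
Take a union bound over the $M$ coordinates of $H_k\cap v_{D,k}^\perp$, over the blocks, and over the queries. With probability $1-o(1)$, every pair of adjacent blocks in every query either has norm at least $2n$ or projects to within $r/2$ of its plane. By (11) and the radial cutoff, the true and simulated answers then agree. By induction over the queries, the two runs coincide.

Finally, draw two systems of rotations $O,O'$ independently, given the conditioning. With probability $1-o(1)$, they lead to the same output. For $k\ge K$ we have $v_k\perp v_{D,k}$, so $O_kv_k$ and $O'_kv_k$ are independent uniform unit vectors in dimension $m-1$. The two rotated frames are thus separated with probability $1-o(1)$.

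By Lemma 4, the common output fails on at least one of the two instances. They have the same marginal law, so the average failure probability is at least $1/2-o(1)$. Some fixed system of rotations gives failure probability at least $1/3$. ∎

## D Proofs of the Upper Bounds

For a $1$-smooth $F$, we have $\|\hat\nabla F-\nabla F\|\le\mu\sqrt d/2\le1/(2\sqrt n)$.

### D.1 Proof of Theorem 3

Start from $w_0=x_0=0$. For deterministic $\theta_t\in[0,1]$, run
$$w_{t+1}=x_t-\hat\nabla R_D(x_t),\qquad x_{t+1}=w_{t+1}+\theta_t(w_{t+1}-w_t).$$
Let $\bar w_t,\bar x_t$ be the deterministic iterates obtained with $\nabla R$ instead. Let $e_t$ be the larger of the $L^2$ norms of $w_t-\bar w_t$ and $x_t-\bar x_t$.

Since $\mathbb E\|\nabla R_D(\bar x_t)-\nabla R(\bar x_t)\|^2\le1/n$, smoothness gives $\|w_{t+1}-\bar w_{t+1}\|_{L^2}\le2e_t+2/\sqrt n$. Hence $e_{t+1}\le5e_t+4/\sqrt n$, and $e_t\le n^{-1/4}$ for all $t\le T=\lfloor\frac14\log_5n\rfloor$.

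On NC, take $\theta_t=0$. The descent lemma gives $\sum_{t<T}\|\nabla R(\bar w_t)\|^2\le2$. A uniformly chosen iterate therefore has expected error at most $\sqrt{2/T}+n^{-1/4}$.

On C, write $R^*=\min R$. Smoothness and $\|\nabla R\|^2\le2(R-R^*)$ give
$$\mathbb ER(w_t)-R^*\le2(R(\bar w_t)-R^*)+n^{-1/2}.\tag{12}$$
With the momentum of Beck & Teboulle (2009, Theorem 4.4), every minimizer $w^*$ satisfies $R(\bar w_t)-R^*\le2\|\bar w_0-w^*\|^2/(t+1)^2$. This proves the bound for C.

On SC, restart the momentum every $\lceil4\sqrt\kappa\rceil$ steps. By the last bound and strong convexity, each period divides the squared distance to $w^*$ by at least $4$. After $s\ge1$ periods, the excess risk of $\bar w_t$ is at most $4^{-s}/(2\kappa)$. Take $s=\lfloor T/\lceil4\sqrt\kappa\rceil\rfloor$ and apply (12), noting that $n^{-1/2}\le\kappa^{-1}n^{-1/4}$. If $s=0$, then $\kappa=\Theta(\log^2n)$ and the bound for C suffices. ∎

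### D.2 Proof of Theorem 4

Put $\alpha=n^{-1/2}$ and $T=\lceil n/2\rceil$. The direction in (5) equals $\nabla R(w_t)+\xi_t+b_t$, where
$$\xi_t=\nabla f_{i_t}(w_t)-\nabla R(w_t)-\nabla f_{i_t}(0)+\nabla R(0).$$
Given $D_1$ and the past, $\xi_t$ has mean zero, and $\|\xi_t\|\le2$. The remainder $b_t$ is $\nabla R_{D_1}(0)-\nabla R(0)$ plus three finite-difference errors, so $\mathbb E\|b_t\|^2=O(1/n)$.

On NC, smoothness and Young's inequality give
$$\mathbb ER(w_{t+1})\le\mathbb ER(w_t)-\tfrac\alpha4\mathbb E\|\nabla R(w_t)\|^2+O(\alpha/n+\alpha^2).$$
Summing over $t<T$ bounds the mean squared gradient norm by $O(n^{-1/2})$.

On C, we have $\|\nabla R\|\le2$ on the unit ball. Expanding the squared distance to $w^*$ and using convexity gives
$$2\alpha\,\mathbb E[R(w_t)-R^*]\le\mathbb E\|w_t-w^*\|^2-\mathbb E\|w_{t+1}-w^*\|^2+4\alpha\,\mathbb E\|b_t\|+O(\alpha^2).$$
Summing over $t<T$ and applying Jensen's inequality yields the rate $O(n^{-1/2})$. ∎
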